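# Sharp Logarithmic Sampling Thresholds for Parameter Estimation in Nonlinear Multivariate Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

General closed-form estimators for a nonlinear stochastic differential equation, observed $N$ times with step $h$, are known to be efficient when $h$ decreases like a power of $N$. The more accurate ones need a model for the entire system, together with its flows or high derivatives. We propose estimators that only evaluate the coefficients at nearby observations. They can be applied to a single equation, even if the other equations are unknown and some coordinates are hidden. For systems with time regularity of Gevrey order $\gamma>1$, we prove that the drift estimator is efficient if $h(\log N)^\gamma\to0$, and the diffusion estimator if $h(\log N)^{\gamma+1}/\log\log N\to0$. The stochastic Lorenz system is covered with $\gamma=3/2$. On this class of partially specified systems, no estimator can improve either threshold. Between the thresholds, the minimax rate for the diffusion parameter is $\{h(\log N)^{\gamma+1}/N\}^{1/2}$. Beyond both, the minimax error for the drift is $\exp(-h^{-1/\gamma})$, up to a constant in the exponent.

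## 1 Introduction

Stochastic differential equations (SDEs) in climate science, neuroscience and finance are often fitted to long records whose sampling rate cannot be increased. The system may be large, and only some of its equations may be trusted. We consider equations of the form
$$dY_t=F(X_t;\beta)\,dt+\Sigma(X_t;\varsigma)\,dB_t. \tag{1}$$
The process $X$ is observed at times $t_k=kh$, $k=0,\dots,N$, and $Y$ consists of some or all of its coordinates. We ask how small $h$ must be for $\beta$ and $\varsigma$ to be estimated at the optimal rates $(Nh)^{-1/2}$ and $N^{-1/2}$.

The Euler-Maruyama estimator reaches these rates if $Nh^2\to0$ (Florens-Zmirou, 1989). Expanding conditional moments in powers of the generator relaxes this to $Nh^p\to0$ for any prescribed $p$ (Kessler, 1997; Uchida and Yoshida, 2012; Iguchi and Beskos, 2023). Density expansions of fixed order (Aït-Sahalia, 2008) lead to conditions of the same kind, which Nguyen (2026) showed to be sharp for the delta expansion. Chang and Chen (2011) let the order grow for scalar diffusions, under high-level conditions on the expansion terms. Exact martingale estimating functions need no such condition (Bibby and Sørensen, 1995; Sørensen, 2024), but their conditional moments must usually be simulated. All these improvements use a model for the whole system.

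Pilipovic, Samson and Ditlevsen (2024) sought estimators that are accurate, simple and scalable. They proposed pseudo-likelihoods based on splitting schemes and proved efficiency under $Nh^2\to0$. Later work treats Pearson-type noise (Pilipovic et al., 2026) and the choice of splitting (Jensen et al., 2026).

Our starting point is a feature of their Strang estimator: it applies the nonlinearity to the *next* observation as well as the current one. If the linear part of the splitting is zero and $f_h$ is the flow of $F$, the Strang residual is
$$f_{h/2}^{-1}(X_{t_{k+1}})-f_{h/2}(X_{t_k})\approx X_{t_{k+1}}-X_{t_k}-\tfrac h2\{F(X_{t_k})+F(X_{t_{k+1}})\}.$$
One order of accuracy is thus supplied by the data, with no derivative of $F$ on the right-hand side. We determine how far this principle can be taken.

Rules that use a fixed number of lags have a long history. They include trapezoidal instrumental variable estimators (Sargan, 1974), delayed instruments for linear models (Bigi et al., 1994), and higher-order differences (Stanton, 1997; Wanner and Mezić, 2023). Ruzayqat et al. (2026) combine instruments and several lags to handle measurement noise. The bias of a fixed rule is a power of $h$, and raising the order can inflate the variance (Fan and Zhang, 2003).

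We also borrow two ideas from other areas. The first is aliasing (Phillips, 1973; Hansen and Sargent, 1983). The second is that polynomial interpolation on an equidistant grid is stable in the interior but not at the edge (Coppersmith and Rivlin, 1992; Rakhmanov, 2007; Platte et al., 2011), and that quadratically spaced subgrids restore stability (Boyd and Xu, 2009). Table 1 compares the resulting estimators with existing ones.

| Estimator | Condition besides $h\to0$, $Nh\to\infty$ | Required input |
|---|---|---|
| Euler-Maruyama | $Nh^2\to0$ | Coefficients of (1) |
| Splitting (Pilipovic et al., 2024) | $Nh^2\to0$ | Full model and a nonlinear flow |
| Expansions of fixed order | $Nh^p\to0$ | Full model and high derivatives |
| Exact martingale estimating functions | None | Conditional moments of the full model |
| **Proposed** | $h(\log N)^{\gamma+1}/\log\log N\to0$ | Coefficients of (1) |

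*Table 1: Proved sufficient conditions for joint efficiency. The index $\gamma$ is defined in (A5).*

The paper makes four contributions:

1. We construct explicit estimators that are efficient when $h$ decreases like a power of $\log N$. They use no flows, state derivatives or simulation.
2. We prove that the two sampling thresholds are sharp among all estimators when the rest of the system is unspecified.
3. We find the minimax rate for $\varsigma$ between the thresholds, and the order of the logarithm of the minimax error for $\beta$ beyond them.
4. We verify the regularity assumptions for dissipative polynomial systems. These include the Lorenz system, which is not one-sided Lipschitz.

Section 2 defines the model and the estimators. Section 3 studies the quadrature rules, and Section 4 gives moment bounds. Section 5 states the main theorems. The proofs are in the Supplementary Material.

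***Notation.*** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\operatorname{sd}\xi=\|\xi-\mathbb E\xi\|_2$. The subscript $0$ on a coefficient means evaluation at the true parameter. The class $\mathcal P$ consists of the functions that are $C^\infty$ in states and parameters, with every derivative of polynomial growth in the states, uniformly in the parameters. The positive constants $c,C$ may change between lines and do not depend on $N$, $h$ or the tuning integers.

## 2 Problem setup

Let $V$ be a stationary solution in $\mathbb R^D$ of
$$dV_t=b(V_t)\,dt+\sigma(V_t)\,dW_t,$$
with locally Lipschitz coefficients and invariant law $\nu$. Let $P_t$ be its contraction semigroup on $L^2(\nu)$, and $L$ the generator.

The first $d$ coordinates of $V$ form the observed process $X$. The first $m\le d$ coordinates form $Y$ and satisfy (1), where $B$ is an $m$-dimensional Wiener process in the underlying filtration. We write $y$ for the first $m$ coordinates of $x$, and $S=\Sigma\Sigma^\top$. The parameter $\theta=(\beta,\varsigma)$ lies in a product $\Theta=\Theta_\beta\times\Theta_\varsigma$ of bounded open convex sets.

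The dimension $D$ and the last $D-m$ equations are unknown. The usual fully specified model is the case $m=d=D$. Define
$$C_\beta=\mathbb E\big[(\partial_\beta F_0^\top S_0^{-1}\partial_\beta F_0)(X_0)\big],\qquad [C_\varsigma]_{ij}=\tfrac12\mathbb E\big[\operatorname{Tr}(S_0^{-1}\partial_{\varsigma_i}S_0\,S_0^{-1}\partial_{\varsigma_j}S_0)(X_0)\big].$$
For fully specified models these are the Fisher information blocks of Gobet (2002). Throughout, *efficient* means asymptotically normal at the optimal rates with covariances $C_\beta^{-1}$ and $C_\varsigma^{-1}$.

### 2.1 Assumptions

Fix $\gamma>1$ and constants $K$ and $K_p$, $p\ge1$.

- **(A1)** The functions $F$, $\Sigma$ and $\Sigma^{-1}$ belong to $\mathcal P$.
- **(A2)** For each $p$, the variable $X_0$ and the first $d$ rows of $b(V_0)$ and $\sigma(V_0)$ have $L^p$ norm at most $K_p$.
- **(A3)** The strong mixing coefficients of $V$ satisfy $\alpha(t)\le Ke^{-t/K}$.
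- **(A4)** The distance from $\theta_0\in\Theta$ to $\partial\Theta$ and the eigenvalues of $C_\beta$ and $C_\varsigma$ are at least $1/K$. Moreover,
$$\mathbb E\|F(X_0;\beta)-F_0(X_0)\|^2\ge\|\beta-\beta_0\|^2/K,\qquad \mathbb E\|S(X_0;\varsigma)-S_0(X_0)\|^2\ge\|\varsigma-\varsigma_0\|^2/K.$$
- **(A5)** Each entry $\phi$ of $F_0$, $S_0$ and $yF_0^\top$ lies in the domain of every power of $L$, and
$$\|L^l\phi\|_{L^2(\nu)}\le K(Kl^\gamma)^l,\qquad l\ge1.$$

For given $F$, $\Sigma$ and $\Theta$, let $\mathcal C_\gamma$ be the class of systems, of any dimension $D$, that satisfy these assumptions. The true system may vary with $N$ within $\mathcal C_\gamma$, so all results are uniform over the class.

### 2.2 Moments

Assumption (A5) enters only through the following bound. Let $g\in\mathcal P$, let $\phi$ be as in (A5), and put $c(u)=\mathbb E[g(X_0)\phi(X_{uh})]$ for $u\ge0$. Then $c^{(l)}(u)=h^l\int g\,P_{uh}L^l\phi\,d\nu$, and hence
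$$\sup_{u\ge0}|c^{(l)}(u)|\le C(Khl^\gamma)^l. \tag{2}$$
The bound is one-sided. The same covariance, viewed as a function on all of $\mathbb R$, generally has a kink at lag zero.

**Proposition 2.1.** *In (i) and (ii), assume $\int e^{\varepsilon\|v\|^s}d\nu<\infty$ for some $\varepsilon,s>0$.*

1. *(i) If $b$ and $\sigma\sigma^\top$ are polynomials of degrees $q$ and $q'$, then (A2) and (A5) hold for every $\gamma\ge\max\{1+(q-1)/s,\ 2+(q'-2)/s\}$.*
2. *(ii) If $b$ and $\sigma\sigma^\top$ extend holomorphically to a strip around $\mathbb R^D$, and are bounded there by $C(1+\|v\|)^q$, then (A2) and (A5) hold with $\gamma=2+q/s$.*
3. *(iii) Let $b$ be polynomial and $\sigma$ constant and invertible. Suppose $(v-v_*)^\top b(v)\le C-c\|v-v_*\|^s$ for some $v_*$ and $s\ge2$. Then there is a unique invariant law, it has the exponential moment above, and (A3) holds.*

### 2.3 Quadrature schemes

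Let $1\le\kappa\le n$ be integers. Define lags by
$$\tau_0=0,\qquad \tau_j-\tau_{j-1}=2\lceil j/\kappa\rceil-1.$$
For $\kappa=1$ these are the squares $0,1,4,9,\dots$. Let $Ic$ be the polynomial interpolating a function $c$ at $\tau_0,\dots,\tau_n$.

**Definition 2.2.** The *central rule* $\mathcal A_n(c)=\sum_{j=1-n}^na_jc(j)$ is the integral over $[0,1]$ of the polynomial interpolating $c$ at $1-n,\dots,n$. The *forward rule* with delay $R\in\{0,64\kappa\}$ approximates $\int_R^{R+1}c$ by
$$\mathcal W(c)=\begin{cases}\int_0^1Ic,&R=0,\\[2pt] \int_R^{R+1}Ic+\mathcal A_R\big((c-Ic)(R+\cdot)\big),&R=64\kappa.\end{cases}$$

We write $\mathcal W(c)=\sum_\tau w_\tau c(\tau)$, where $\tau$ runs over the integers from $0$ to $\bar\tau=\max(\tau_n,2R)$. The weights of each rule sum to one and do not depend on the model. For $n=1$ and $R=0$, both rules are the trapezoidal rule. A positive delay is needed only in Theorem 5.3.

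### 2.4 Estimators

Write $z^{\otimes2}=zz^\top$ and
$$\Psi(x,x';\theta)=S(x';\varsigma)+(y'-y)F(x';\beta)^\top+F(x';\beta)(y'-y)^\top.$$
By Itô's formula, $\Psi(X_{t_k},X_t;\theta_0)$ is the drift of $(Y_t-Y_{t_k})^{\otimes2}$. This suggests the residuals
$$Z_k(\beta)=Y_{t_{k+1}}-Y_{t_k}-h\sum_{j=1-n}^na_jF(X_{t_{k+j}};\beta),$$
$$Q_k(\theta)=(Y_{t_{k+R+1}}-Y_{t_k})^{\otimes2}-(Y_{t_{k+R}}-Y_{t_k})^{\otimes2}-h\sum_\tau w_\tau\Psi(X_{t_k},X_{t_{k+\tau}};\theta).$$

Let $\operatorname{Av}$ denote the average over $n\le k\le N-\bar\tau$. We always take $n=O(\log N)$, so the average has $N(1+o(1))$ terms. With $H=\partial_\beta F^\top S^{-1}$ and $J_i=\frac12S^{-1}(\partial_{\varsigma_i}S)S^{-1}$, set
$$G^\beta_N(\beta;\vartheta)=\frac1h\operatorname{Av}\big[H(X_{t_{k-n}};\vartheta)Z_k(\beta)\big],\qquad G^\varsigma_{N,i}(\theta;\vartheta)=\frac1h\operatorname{Av}\big[\operatorname{Tr}\{J_i(X_{t_k};\vartheta)Q_k(\theta)\}\big].$$

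The weights are evaluated at a pilot estimator $\tilde\theta=(\tilde\beta,\tilde\varsigma)$. With $\Delta_k=Y_{t_{k+1}}-Y_{t_k}$, its components minimize
$$\operatorname{Av}\|\Delta_k/h-F(X_{t_k};\beta)\|^2\quad\text{and}\quad\operatorname{Av}\|\Delta_k^{\otimes2}/h-S(X_{t_k};\varsigma)\|^2$$
over $\overline\Theta$. The estimators solve, in this order,
$$G^\beta_N(\hat\beta_N;\tilde\theta)=0,\qquad G^\varsigma_N(\hat\beta_N,\hat\varsigma_N;\tilde\theta)=0. \tag{3}$$
In each step we take a root closest to the pilot, or the pilot itself if there is no root. The *default tuning* is
$$n=\lceil\log N\rceil,\qquad\kappa=1+\lfloor(\log n)/10\rfloor,\qquad R=0. \tag{4}$$

**Remark.** The default tuning does not depend on $\gamma$ or $K$, and it gives square lags for every practical $N$. One evaluation of (3) costs $O(N)$ coefficient evaluations and $O(N\log N)$ arithmetic operations. If $F$ and $S$ are affine in their parameters, both equations are linear.

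**Remark.** The weight $H$ is evaluated $n$ steps in the past. This moves the kink to the left of all nodes, so a central rule can be used, and it costs nothing asymptotically when $nh\to0$. Delaying the squared increment would multiply its variance by a factor of order $R$. Efficient estimation of $\varsigma$ therefore uses interpolation at the edge of the grid. This is the source of the two different thresholds.

### 2.5 An example: the stochastic Lorenz system

The Lorenz drift is
$$b(x,y,z)=\big(p(y-x),\ rx-y-xz,\ xy-cz\big)^\top,\qquad p,r,c>0,$$
and the noise is additive with $\sigma=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)$ invertible. For $v_*=(0,0,p+r)$,
$$(v-v_*)^\top b(v)=-px^2-y^2-cz(z-p-r).$$
Proposition 2.1 applies with $s=q=2$ and $q'=0$, giving $\gamma=3/2$. Assumption (A4) holds because $\nu$ has a density and the parameters enter linearly.

For the first equation, put $\xi_k=X^{(2)}_{t_k}-X^{(1)}_{t_k}$ and $\Delta_k=X^{(1)}_{t_{k+1}}-X^{(1)}_{t_k}$. Then (3) gives
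$$\hat p=\frac{\operatorname{Av}[\xi_{k-n}\Delta_k]}{h\operatorname{Av}[\xi_{k-n}\sum_ja_j\xi_{k+j}]},\qquad \hat\sigma_1^2=\operatorname{Av}\Big[\frac{\Delta_k^2}h-2\hat p\sum_\tau w_\tau\big(X^{(1)}_{t_{k+\tau}}-X^{(1)}_{t_k}\big)\xi_{k+\tau}\Big].$$
These formulas do not use the third coordinate. The other two equations are treated in the same way. By Theorem 5.2, all six estimators are jointly efficient if $Nh\to\infty$ and $h=O((\log N)^{-5/2})$.

## 3 Order and stability of the quadrature schemes

Since the order grows with $N$, we need explicit control of both the errors and the weights.

### 3.1 Central rule

**Proposition 3.1.** *We have $|a_j|\le2/|j|$ for $j\ne0$, and for smooth $c$,*
$$\Big|\int_0^1c-\mathcal A_n(c)\Big|\le\sup_{[1-n,n]}|c^{(2n)}|.$$

### 3.2 Forward rule

The variance contributed by the forward rule is governed by
$$\Lambda=R+1+\sum_\tau\tau|w_\tau|.$$

**Proposition 3.2.** *For smooth $c$ and an absolute constant $C_1$,*
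$$\Big|\int_R^{R+1}c-\mathcal W(c)\Big|\le e^{C_1\kappa}(n/\kappa)^n\sup_{u\ge0}|c^{(n+1)}(u)|.$$
*If $R=0$, then $\Lambda\le1+2\sqrt n\,e^{5\kappa}$. If $R=64\kappa$, then $\Lambda\le C(R\log R+\sqrt n)$.*

For functions satisfying (2), the errors of the two rules are bounded by constant multiples of
$$e_\beta=\{Kh(2n)^\gamma\}^{2n},\qquad e_\varsigma=e^{C_1\kappa}(n/\kappa)^n\{Kh(n+1)^\gamma\}^{n+1}.$$

## 4 Auxiliary properties

In this section we assume (A1)-(A5), $h\le1$ and $Nh\ge1$.

**Lemma 4.1.** *Let $g,\psi\in\mathcal P$ and $0\le u\le1$.*

1. *(i) For every $p$, $\|g(X_{t+u})-g(X_t)\|_p\le C_p\sqrt u$.*
2. *(ii) If $\xi_k$ depends only on the path of $V$ within distance $1$ of $t_k$, then $\operatorname{sd}\operatorname{Av}\xi_k\le C(Nh)^{-1/2}\max_k\|\xi_k\|_4$.*
3. *(iii) The average $A_\psi(u)=\operatorname{Av}[\psi(X_{t_k},X_{t_k+u})-\psi(X_{t_k},X_{t_k})]$ satisfies*
$$|\mathbb EA_\psi(u)|\le Cu,\qquad\operatorname{sd}A_\psi(u)\le C(u+h)(Nh)^{-1/2}.$$

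The residuals overlap and use future observations. The next result shows that their averages are nevertheless close to martingales. Put $\epsilon_k=(B_{t_{k+1}}-B_{t_k})/\sqrt h$.

**Proposition 4.2 (Moment bounds).** *Let $H,J\in\mathcal P$ be arbitrary matrix functions, with $J$ symmetric.*

*(i) If $nh\le1$, then*
$$\Big\|\frac1h\operatorname{Av}[H(X_{t_{k-n}})Z_k(\beta_0)]-\frac1{\sqrt h}\operatorname{Av}[(H\Sigma_0)(X_{t_k})\epsilon_k]\Big\|_2\le C\big(\sqrt{n/N}+e_\beta\big).$$

*(ii) If $\bar\tau h\le1$, then $T=h^{-1}\operatorname{Av}[\operatorname{Tr}\{J(X_{t_k})Q_k(\theta_0)\}]$ satisfies $\|T\|_2\le Cr_\varsigma$, where*
$$r_\varsigma=\sqrt{(R+1)/N}+\Lambda\sqrt{h/N}+e_\varsigma.$$
*If also $R=0$, then*
$$\big\|T-\operatorname{Av}\big[\epsilon_k^\top(\Sigma_0^\top J\Sigma_0)(X_{t_k})\epsilon_k-\operatorname{Tr}(JS_0)(X_{t_k})\big]\big\|_2\le C\big(\Lambda\sqrt{h/N}+e_\varsigma\big).$$

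## 5 Asymptotics

In Theorems 5.1-5.3, the system belongs to $\mathcal C_\gamma$, $h\to0$ and $Nh\to\infty$.

### 5.1 Consistency

**Theorem 5.1.** *If $nh\to0$ and $e_\beta\to0$, then*
$$\hat\beta_N-\beta_0=O_{\mathbb P}(r_\beta),\qquad r_\beta=(Nh)^{-1/2}+e_\beta.$$
*If moreover $e_\beta=O((Nh)^{-1/2})$, $\bar\tau h\le1$, $h\Lambda\to0$ and $e_\varsigma\to0$, then $r_\varsigma\to0$ and $\hat\varsigma_N-\varsigma_0=O_{\mathbb P}(r_\varsigma)$.*

### 5.2 Asymptotic normality

**Theorem 5.2.** *Use the default tuning (4).*

*(i) If $h(\log N)^\gamma\to0$, then $\sqrt{Nh}\,C_\beta^{1/2}(\hat\beta_N-\beta_0)\xrightarrow{d}\mathcal N(0,I)$.*

*(ii) If $h(\log N)^{\gamma+1}/\log\log N\to0$, then*
$$\begin{bmatrix}\sqrt{Nh}\,C_\beta^{1/2}(\hat\beta_N-\beta_0)\\ \sqrt N\,C_\varsigma^{1/2}(\hat\varsigma_N-\varsigma_0)\end{bmatrix}\xrightarrow{d}\mathcal N(0,I).$$

One estimator thus covers all the regimes $Nh^p\to0$ at once. It remains efficient for samples as large as $\exp(h^{-1/(\gamma+1)})$.

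### 5.3 Sharpness and minimax rates

For coarser sampling we change the tuning.

**Theorem 5.3.** *(i) Suppose $h(\log N)^\gamma\to\infty$. With $n=\lfloor\frac12(eKh)^{-1/\gamma}\rfloor$,*
$$\hat\beta_N-\beta_0=O_{\mathbb P}\big(\exp\{-(eKh)^{-1/\gamma}\}\big).$$

*(ii) Suppose $h(\log N)^\gamma\to0$ and $h(\log N)^{\gamma+1}\ge1$. With $n=\lceil\log N\rceil$, $\kappa=\lceil e^22^\gamma Khn^{\gamma+1}\rceil$ and $R=64\kappa$,*
$$\hat\varsigma_N-\varsigma_0=O_{\mathbb P}\Big(\sqrt{h(\log N)^{\gamma+1}/N}\Big).$$

Matching lower bounds already hold for a scalar equation with one observed input $U$:
$$dY_t=(\beta U_t-Y_t)\,dt+\sqrt\varsigma\,dB_t,\qquad X=(Y,U),\qquad\Theta=(1/2,2)^2. \tag{5}$$

**Theorem 5.4.** *Consider (5), with $K$ and $K_p$ sufficiently large in terms of $\gamma$ and $p$.*

*(i) For every $h\in(0,1]$, the class $\mathcal C_\gamma$ contains two systems with $\varsigma=1$ whose values of $\beta$ differ by $\exp\{-(2\pi/h)^{1/\gamma}\}$, and under which $(X_{t_k})_{k\ge0}$ has the same law.*

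*(ii) Suppose $h\to0$ and $h(\log N)^{\gamma+1}/\log\log N\to\infty$. Put*
$$\rho_N=\min\{h(\log N)^{\gamma+1},\ \log N,\ 1/h\}.$$
*There is $c>0$ such that, for all large $N$ and every estimator $T_N$,*
$$\sup_{\mathcal C_\gamma}\mathbb P\big(|T_N-\varsigma_0|\ge c\sqrt{\rho_N/N}\big)\ge1/3.$$
*The supremum may be restricted to reversible Gaussian systems with $\beta=1$.*

If $h(\log N)^\gamma\to\infty$, the gap in (i) is $N^{-o(1)}$, so no drift estimator has a polynomial rate uniformly over $\mathcal C_\gamma$. In (ii) we have $\rho_N\to\infty$, so the rate $N^{-1/2}$ is lost. When $h(\log N)^\gamma\le1$, the minimum defining $\rho_N$ equals its first term, which matches Theorem 5.3(ii). Table 2 collects the results.

| Sampling step | Drift | Diffusion |
|---|---|---|
| $h\ll\dfrac{\log\log N}{(\log N)^{\gamma+1}}$ | $(Nh)^{-1/2}$, efficient | $N^{-1/2}$, efficient |
| $\dfrac{\log\log N}{(\log N)^{\gamma+1}}\ll h\ll\dfrac1{(\log N)^\gamma}$ | $(Nh)^{-1/2}$, efficient | Minimax rate $\sqrt{h(\log N)^{\gamma+1}/N}$ |
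| $\dfrac1{(\log N)^\gamma}\ll h\ll1$ | Minimax error between $e^{-Ch^{-1/\gamma}}$ and $e^{-ch^{-1/\gamma}}$ | Rate $N^{-1/2}$ unattainable |

*Table 2: Estimation over $\mathcal C_\gamma$, with $Nh\to\infty$.*

## 6 Conclusion

The Strang estimator gains one order by evaluating the nonlinearity at the next observation. With suitably placed lags, the same principle gives an order that grows with the sample size, at no asymptotic cost in variance. Efficient estimation then needs only a polylogarithmic sampling frequency and a model for the equations of interest. For partially specified systems the required frequencies are optimal, and the diffusion parameter needs a strictly higher one than the drift.

The lower bounds use hidden coordinates. They do not apply to fully specified models, where exact conditional moments can remove the sampling condition. We assumed stationarity, equidistant noiseless observations, and nondegenerate noise in the estimated equations. We have not determined the behavior exactly at the thresholds or the diffusion rate in the last row of Table 2, and we have not studied finite-sample performance by simulation.

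## Supplementary Material

## S1 Proofs

### S1.1 Proof of Proposition 2.1

The exponential moment gives $\int\|v\|^pd\nu\le(Cp)^{p/s}$ for $p\ge1$, and hence (A2). In (i) and (ii), the functions obtained by applying the differential generator repeatedly to $\phi$ have polynomial growth, as do their derivatives. Itô's formula therefore places them in the domain of $L$.

(i) For a polynomial $g=\sum_\alpha g_\alpha v^\alpha$ and $\rho\ge1$, put $|g|_\rho=\sum_\alpha|g_\alpha|\rho^{|\alpha|}$. This norm is submultiplicative, and $|\partial_ig|_\rho\le\rho^{-1}\deg(g)|g|_\rho$.

Fix $l$ and take $\rho=l^{1/s}$. The polynomials $L^j\phi$, $j\le l$, have degree at most $Cl$. Each application of $L$ thus multiplies the norm by at most
$$C(l\rho^{q-1}+l^2\rho^{q'-2})\le Cl^\gamma.$$
Also $|g(v)|\le|g|_\rho\max(1,\|v\|/\rho)^{\deg g}$. For $g=L^l\phi$ the last factor has $L^2(\nu)$ norm at most $C^l$. This proves (A5).

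(ii) Apply Cauchy's estimate on nested polydiscs centered at a real point $v$, with radii decreasing in steps of $c/l$. This gives
$$|L^l\phi(v)|\le C(1+\|v\|)^{q+1}\{Cl^2(1+\|v\|)^q\}^l.$$
The moment bound then gives (A5).

(iii) For small $\varepsilon$, the function $g(v)=\exp(\varepsilon\|v-v_*\|^s)$ satisfies $Lg\le C-g$, where $L$ is the differential generator. The process is nonexplosive, and by ellipticity it is irreducible and aperiodic with petite compact sets. The Lyapunov criterion of Down et al. (1995) gives a unique invariant law with $\int g\,d\nu<\infty$ and
$$\|P_t(v,\cdot)-\nu\|_{TV}\le Cg(v)e^{-ct}.$$
Integrating with respect to $\nu$ proves (A3). ∎

### S1.2 Proofs for the quadrature schemes

**Proof of Proposition 3.1.** Let $\omega(u)=\prod_{j=1-n}^n(u-j)$ and $u\in[0,1]$. Pairing the nodes $i$ and $1-i$ gives $(i-u)(i-1+u)\le i(i-1)+1/4$. Since $\prod_{i\ge2}\{1+1/(4i(i-1))\}\le e^{1/4}<2$,
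$$|\omega(u)|\le2u(1-u)\,n!\,(n-1)!.$$
Moreover, $|\omega'(j)|=(n-1+j)!\,(n-j)!\ge n!\,(n-1)!$. The Lagrange basis polynomial of a node $j\ne0$ is therefore bounded by $2u(1-u)/|u-j|\le2/|j|$. The interpolation error is at most $|\omega(u)|\sup|c^{(2n)}|/(2n)!$, and $|\omega(u)|\le(2n)!$. ∎

**Proof of Proposition 3.2.** We repeatedly use
$$\prod_{i\ge1}(1+x^2/i^2)=\frac{\sinh\pi x}{\pi x}\le e^{\pi x},\qquad x>0. \tag{S1}$$

*The nodes.* If $j=\kappa i+r$ with $0\le r<\kappa$, then $\tau_j=\kappa i^2+(2i+1)r=j^2/\kappa+r(1-r/\kappa)$. The gaps between nodes are nondecreasing. Hence
$$0\le\tau_j-j^2/\kappa\le\kappa/4,\qquad|\tau_i-\tau_j|\ge\tau_{|i-j|}\ge(i-j)^2/\kappa.$$
In particular $|i^2-j^2|/\kappa\le|\tau_i-\tau_j|+\kappa/4$. For distinct $i,j\ge1$ it follows that
$$\frac{\tau_i}{|\tau_i-\tau_j|}\le\frac{i^2}{|i^2-j^2|}\Big(1+\frac{\kappa^2}{4i^2}\Big)\Big(1+\frac{\kappa^2}{4(i-j)^2}\Big).$$
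Let $\Pi_j$ be the product of the left-hand side over $i\in\{1,\dots,n\}\setminus\{j\}$. The corresponding product of $i^2/|i^2-j^2|$ equals $2\binom{2n}{n+j}/\binom{2n}n$. By (S1),
$$\sum_{j=1}^n\Pi_j\le e^{3\pi\kappa/2}\,4^n\Big/\binom{2n}n\le2\sqrt n\,e^{5\kappa}. \tag{S2}$$

*The weights.* For $j\ge1$, the Lagrange basis polynomial is
$$\ell_j(z)=\frac z{\tau_j}\prod_{1\le i\le n,\ i\ne j}\frac{\tau_i-z}{\tau_i-\tau_j}.$$
On $[0,1]$ we have $\tau_j|\ell_j|\le\Pi_j$, so (S2) bounds $\Lambda$ when $R=0$. For complex $z$, (S1) gives
$$\tau_j|\ell_j(z)|\le|z|e^{\pi\sqrt{\kappa|z|}}\,\Pi_j.$$

Let $R=64\kappa$ and $\mathcal E(c)=\int_R^{R+1}c-\mathcal A_R(c(R+\cdot))$. Then
$$\mathcal W(c)=\mathcal A_R(c(R+\cdot))+\sum_{j=0}^n\mathcal E(\ell_j)c(\tau_j).$$
By Proposition 3.1, the first term contributes at most $CR\log R$ to $\Lambda$, and $|\mathcal E(\ell_j)|\le\sup_{[1,2R]}|\ell_j^{(2R)}|$. Apply Cauchy's estimate on circles of radius $6R$, on which $|z|\le8R$. Since $(2R)!/(6R)^{2R}\le3^{-2R}$,
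$$\sum_{j=1}^n\tau_j|\mathcal E(\ell_j)|\le16R\sqrt n\exp\Big\{R\Big(-2\log3+\frac\pi{\sqrt8}+\frac5{64}\Big)\Big\}\le16R\sqrt n\,e^{-R}.$$
This proves the second bound on $\Lambda$.

*The error.* For $u\ge0$, (S1) gives
$$\prod_{i=0}^n|u-\tau_i|\le u\,e^{\pi\sqrt{\kappa u}}e^{\pi\kappa/2}(n!)^2\kappa^{-n}.$$
Thus $|c-Ic|\le e^{C\kappa}(n/\kappa)^n\sup|c^{(n+1)}|$ on $[0,128\kappa]$. The quadrature error is $\int_0^1(c-Ic)$ if $R=0$, and $\mathcal E(c-Ic)$ otherwise. The absolute weights of $\mathcal A_R$ sum to at most $C\log R$, which completes the proof. ∎

### S1.3 Proofs of the moment bounds

**Proof of Lemma 4.1.** Part (i) follows from Itô's formula, the Burkholder-Davis-Gundy and Hölder inequalities, (A2) and stationarity.

For (ii), the covariance inequality of Davydov (1968) gives
$$|\operatorname{Cov}(\xi_k,\xi_l)|\le C\alpha\big((|k-l|h-2)_+\big)^{1/2}\|\xi_k\|_4\|\xi_l\|_4.$$
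By (A3), the mixing factors sum over $l$ to at most $C/h$.

For (iii), apply Itô's formula in the second argument of $\psi$. The time integrals have $L^4$ norm at most $Cu$. This bounds the mean, and (ii) bounds the standard deviation of their average. The stochastic integrals are centered, have variance at most $Cu$, and are uncorrelated when $|k-l|h\ge u$. Their average has variance at most $Cu(1+u/h)/N\le C(u+h)^2/(Nh)$. ∎

**Proof of Proposition 4.2.** (i) Write $Z_k(\beta_0)=\int_{t_k}^{t_{k+1}}\Sigma_0(X_t)\,dB_t+h\eta_k$, where
$$\eta_k=\int_0^1F_0(X_{t_k+uh})\,du-\sum_ja_jF_0(X_{t_{k+j}}).$$
The variables
$$\int_{t_k}^{t_{k+1}}\{H(X_{t_{k-n}})\Sigma_0(X_t)-(H\Sigma_0)(X_{t_k})\}\,dB_t$$
are martingale differences with $L^2$ norm at most $Ch\sqrt n$. Their average, divided by $h$, has $L^2$ norm at most $C\sqrt{n/N}$.

Next, $\sum_ja_j=1$ and $\sum_j|a_j|\sqrt{|j|}\le8\sqrt n$. Subtracting $F_0(X_{t_k})$ in each term and using Lemma 4.1(i) gives $\|\eta_k\|_8\le C\sqrt{nh}$. Lemma 4.1(ii) then yields
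$$\operatorname{sd}\operatorname{Av}[H(X_{t_{k-n}})\eta_k]\le C\sqrt{n/N}.$$
The mean of this average is the error of $\mathcal A_n$ for the function $u\mapsto\mathbb E[H(X_0)F_0(X_{(n+u)h})]$. All lags $n+u$ involved are positive. By (2) and Proposition 3.1, the mean is at most $Ce_\beta$ in norm.

(ii) Put $\psi(x,x')=\operatorname{Tr}\{J(x)\Psi(x,x';\theta_0)\}$. Itô's formula and $\sum_\tau w_\tau=1$ give
$$T=\operatorname{Av}M_k+\Big\{\int_R^{R+1}A_\psi(uh)\,du-\sum_\tau w_\tau A_\psi(\tau h)\Big\},$$
$$M_k=\frac2h\int_{t_{k+R}}^{t_{k+R+1}}(Y_t-Y_{t_k})^\top J(X_{t_k})\Sigma_0(X_t)\,dB_t.$$
Since $A_\psi(0)=0$, Lemma 4.1(iii) bounds the standard deviation of the term in braces by $C\Lambda\sqrt{h/N}$. Its mean is the error of $\mathcal W$ for $u\mapsto\mathbb E\psi(X_0,X_{uh})$. The function $\psi$ is a finite sum of products $g(x)\phi(x')$, with $g\in\mathcal P$ and $\phi$ as in (A5). By (2) and Proposition 3.2, the mean is $O(e_\varsigma)$.

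The $M_k$ are martingale differences with $\|M_k\|_2\le C\sqrt{R+1}$, which proves the first bound. If $R=0$, replace $Y_t-Y_{t_k}$ by $\Sigma_0(X_{t_k})(B_t-B_{t_k})$, and $\Sigma_0(X_t)$ by $\Sigma_0(X_{t_k})$. This turns $M_k$ into the stated centered quadratic form. The errors are martingale differences with $L^2$ norm at most $C\sqrt h$, and so contribute at most $C\sqrt{h/N}$. ∎

### S1.4 Proof of consistency

For a smooth random function $g$ on a bounded open convex subset of $\mathbb R^p$, Sobolev's inequality gives
$$\big\|\sup_\theta|g(\theta)|\big\|_2\le C\max_{|\alpha|\le p}\sup_\theta\|\partial^\alpha g(\theta)\|_2. \tag{S3}$$
The class $\mathcal P$ is closed under differentiation. The bounds of Section 4 therefore also hold for suprema over any parameters in $H$, $J$ or $\psi$.

**Lemma S1.** *Let $g_N$ be random $C^1$ maps on a ball of fixed radius around $z_0$. Let $C_N$ be deterministic matrices with bounded inverses. Suppose that $g_N(z_0)=o_{\mathbb P}(1)$ and, uniformly in $z$,*
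$$\|\partial g_N(z)+C_N\|\le C\|z-z_0\|+o_{\mathbb P}(1).$$
*Then, with probability tending to one, $g_N$ has a unique root $\hat z$ in a smaller ball of fixed radius, and*
$$\hat z-z_0=C_N^{-1}g_N(z_0)+o_{\mathbb P}(\|g_N(z_0)\|).$$

**Proof.** On a small fixed ball, the map $z\mapsto z+C_N^{-1}g_N(z)$ is a self-map and a contraction with factor $1/2$, with probability tending to one. Its fixed point satisfies $\|\hat z-z_0\|\le C\|g_N(z_0)\|$. Integrating $\partial g_N$ along the segment from $z_0$ to $\hat z$ gives the expansion. ∎

With probability tending to one, this root is the one closest to any consistent pilot.

**Proof of Theorem 5.1.** *The pilot.* The variable $\Delta_k/h-F_0(X_{t_k})$ is a martingale difference of size $h^{-1/2}$ plus a term of size $\sqrt h$, in every $L^p$. Likewise, $\Delta_k^{\otimes2}/h-S_0(X_{t_k})$ is a martingale difference of size $1$ plus a term of size $\sqrt h$.

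Subtract from each pilot criterion its value at the true parameter, and expand the square. By (S3), the cross terms are $O_{\mathbb P}((Nh)^{-1/2}+\sqrt h)$ uniformly. By Lemma 4.1(ii) and (S3), the remaining terms differ from the expectations in (A4) by $o_{\mathbb P}(1)$ uniformly. Hence $\tilde\theta-\theta_0=o_{\mathbb P}(1)$.

*The drift.* We have
$$-\partial_\beta G_N^\beta(\beta;\vartheta)=\operatorname{Av}\Big[H(X_{t_{k-n}};\vartheta)\sum_ja_j\partial_\beta F(X_{t_{k+j}};\beta)\Big].$$
Replacing all time points by $t_k$ costs $O(\sqrt{nh})$ in $L^2$. The expression thus equals $\mathbb E[H(X_0;\vartheta)\partial_\beta F(X_0;\beta)]+o_{\mathbb P}(1)$ uniformly. This expectation is Lipschitz in the parameters and equals $C_\beta$ at their true values.

By Proposition 4.2(i) and (S3), $G_N^\beta(\beta_0;\vartheta)$ and its $\vartheta$-derivative are $O_{\mathbb P}(r_\beta)$ uniformly. Replacing $\tilde\theta$ by $\theta_0$ therefore costs $o_{\mathbb P}(r_\beta)$. Lemma S1 gives
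$$\hat\beta_N-\beta_0=C_\beta^{-1}G_N^\beta(\beta_0;\theta_0)+o_{\mathbb P}(r_\beta)=O_{\mathbb P}(r_\beta). \tag{S4}$$

*The diffusion.* First, $r_\varsigma\to0$, since $R=O(\log N)$ and $\Lambda\sqrt{h/N}=h\Lambda/\sqrt{Nh}$. Put $\psi_i(x,x')=\operatorname{Tr}\{J_i(x;\vartheta)\Psi(x,x';\theta)\}$. Up to a term that does not depend on $\theta$, the function $G^\varsigma_{N,i}(\theta;\vartheta)$ equals
$$-\operatorname{Av}\big[\operatorname{Tr}\{J_i(X_{t_k};\vartheta)S(X_{t_k};\varsigma)\}\big]-\sum_\tau w_\tau A_{\psi_i}(\tau h).$$
By Lemma 4.1(iii) and (S3), the last sum and its parameter derivatives are $O_{\mathbb P}(h\Lambda)$ uniformly. Hence the Jacobian in $\varsigma$ satisfies the hypothesis of Lemma S1 with matrix $C_\varsigma$.

The same bound shows that replacing $\hat\beta_N$ by $\beta_0$ costs $O_{\mathbb P}(h\Lambda/\sqrt{Nh})$. By Proposition 4.2(ii) and (S3), replacing $\tilde\theta$ by $\theta_0$ then costs $o_{\mathbb P}(r_\varsigma)$. We obtain
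$$\hat\varsigma_N-\varsigma_0=C_\varsigma^{-1}G_N^\varsigma(\theta_0;\theta_0)+O_{\mathbb P}\big(\Lambda\sqrt{h/N}\big)+o_{\mathbb P}(r_\varsigma), \tag{S5}$$
which is $O_{\mathbb P}(r_\varsigma)$. ∎

### S1.5 Proofs of asymptotic normality and of the upper bounds

**Proof of Theorem 5.2.** In (i), $hn^\gamma\to0$. Hence $nh\to0$, and $e_\beta\le N^{-1}$ eventually. By (S4) and Proposition 4.2(i), with $H$ evaluated at $\theta_0$,
$$\sqrt{Nh}\,C_\beta(\hat\beta_N-\beta_0)=\sqrt N\operatorname{Av}[(H\Sigma_0)(X_{t_k})\epsilon_k]+o_{\mathbb P}(1).$$

In (ii), $hn^{\gamma+1}/\kappa\to0$. This implies the condition in (i), and $e_\varsigma\le N^{-1}$ eventually. Since $\gamma>1$, it also implies $hn^2\to0$. Under (4) we have $\bar\tau\le2n^2$ and, by Proposition 3.2, $\Lambda\le Cn$. Thus $\bar\tau h\to0$ and $\Lambda\sqrt h\to0$. By (S5) and Proposition 4.2(ii),
$$\sqrt N\,[C_\varsigma(\hat\varsigma_N-\varsigma_0)]_i=\sqrt N\operatorname{Av}\big[\epsilon_k^\top(\Sigma_0^\top J_i\Sigma_0)(X_{t_k})\epsilon_k-\operatorname{Tr}(J_iS_0)(X_{t_k})\big]+o_{\mathbb P}(1).$$

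The summands in both displays are martingale differences with bounded fourth moments. Their conditional covariances are $HS_0H^\top$ and $2\operatorname{Tr}(J_iS_0J_jS_0)$, evaluated at $X_{t_k}$. The conditional cross-covariance is zero because odd Gaussian moments vanish. By Lemma 4.1(ii), the averaged covariances differ from $C_\beta$ and $C_\varsigma$ by $o_{\mathbb P}(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) proves both parts. ∎

**Proof of Theorem 5.3.** (i) The choice of $n$ gives $e_\beta\le e^{-2n}$, $nh\to0$ and $n=o(\log N)$. Since $Nh\ge N/(\log N)^\gamma$ eventually, $(Nh)^{-1/2}=o(e^{-2n})$. Apply Theorem 5.1.

(ii) Here $\kappa\asymp hn^{\gamma+1}=o(n)$. Eventually $e_\beta\le N^{-1}$ and $e_\varsigma\le e^{o(n)}e^{-2n}\le N^{-1}$. Also
$$\bar\tau h\le Ch(\kappa+n^2/\kappa)\le C(hn+n^{1-\gamma})\to0.$$
Since $hn\log^2n\to0$, Proposition 3.2 gives $h\Lambda^2\le C(hR^2\log^2R+hn)=o(R)$. In particular $h\Lambda\to0$. Theorem 5.1 applies with $r_\varsigma=O(\sqrt{R/N})$. ∎

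### S1.6 Proof of the lower bounds

Both parts use the following Gaussian systems. Take finitely many pairs $(\lambda_r,p_r)$ with $\operatorname{Re}\lambda_r\ge1$ and $p_r\ge0$. Let $O^r$ be independent stationary complex Ornstein-Uhlenbeck processes,
$$dO^r_t=-\lambda_rO^r_t\,dt+\sqrt{2p_r\operatorname{Re}\lambda_r}\,(dW^{r,1}_t+\mathrm i\,dW^{r,2}_t).$$
Set
$$Y=\sum_r\operatorname{Re}O^r,\qquad U=\frac1\beta\sum_r\operatorname{Re}\{(1-\lambda_r)O^r\},\qquad V=(Y,U,(O^r)_r).$$
Then (5) holds with $\varsigma=2\sum_rp_r\operatorname{Re}\lambda_r$. For $t\ge0$ and complex $a,a'$,
$$\mathbb E[\operatorname{Re}(aO^r_t)\operatorname{Re}(a'O^r_0)]=p_r\operatorname{Re}(a\overline{a'}e^{-\lambda_rt}). \tag{S6}$$

**Lemma S2.** *Suppose $\beta,\varsigma\in[3/4,3/2]$, $\mathbb EU_0^2\ge1/6$, and*
$$\sum_rp_r\exp(|\lambda_r|^{1/\gamma}/8)\le2.$$
*Then the system satisfies (A1)-(A5), with $K$ depending only on $\gamma$, and $K_p$ only on $\gamma$ and $p$.*

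**Proof.** Assumptions (A1) and (A4) are immediate. For $l\ge1$,
$$\|L^lY\|_2^2=\sum_rp_r|\lambda_r|^{2l}\le2(16\gamma l)^{2\gamma l}.$$
Since $F_0=LY$, this gives (A5) for $F_0$. The function $S_0$ is constant.

For linear functionals $\xi,\xi'$ of the state, $P_t(\xi\xi')-(P_t\xi)(P_t\xi')$ is constant in the state. Hence $L^l(\xi\xi')$ is the centered version of $\sum_j\binom ljL^j\xi\,L^{l-j}\xi'$. Gaussian fourth moments give
$$\|L^l(\xi\xi')\|_2\le\sqrt3\sum_j\binom lj\|L^j\xi\|_2\|L^{l-j}\xi'\|_2,$$
which proves (A5) for $YF_0$.

A linear functional $\xi$ has drift $L\xi$ and constant squared diffusion coefficient $-2\mathbb E[\xi L\xi]$. Together with $U=(Y+LY)/\beta$ and Gaussianity, this proves (A2).

Finally, $\|P_t\xi\|_2\le e^{-t}\|\xi\|_2$ for linear $\xi$. The maximal correlation of jointly Gaussian vectors equals their maximal linear correlation (Kolmogorov and Rozanov, 1960). The Markov property then gives $\alpha(t)\le e^{-t}$. ∎

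**Proof of Theorem 5.4(i).** Let $\omega=2\pi/h$ and $\delta=\exp(-\omega^{1/\gamma})$. Let $\Omega$ be a random variable with values $\Omega_r=1+r\omega$, $r\in\{-1,0,1\}$. Its distribution defines a system through
$$\lambda_r=1-\mathrm i\Omega_r,\qquad p_r=\tfrac12\mathbb P(\Omega=\Omega_r),\qquad\beta=\mathbb E\Omega.$$
Then $\varsigma=1$, and $e^{-\lambda_rh}$ does not depend on $r$. By (S6), the law of the sampled process depends only on $\mathbb E\Omega/\beta=1$ and $\mathbb E\Omega^2/\beta^2$.

For the first system, put mass $\delta/\omega$ at $1+\omega$ and the rest at $1$. Then $\beta=1+\delta$ and
$$\mathbb E\Omega^2/\beta^2=1+v,\qquad v=\frac{\delta\omega-\delta^2}{(1+\delta)^2}\in[0,\delta\omega].$$
For the second, put mass $v/(2\omega^2)$ at each of $1\pm\omega$ and the rest at $1$. Then $\beta=1$ and again $\mathbb E\Omega^2/\beta^2=1+v$. The two sampled laws coincide.

In both systems $\mathbb EU_0^2\ge1/2$, $|\lambda_0|=\sqrt2$, $|\lambda_{\pm1}|\le2\omega$ and $p_1+p_{-1}\le\delta\le e^{-1}$. Lemma S2 applies. ∎

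For part (ii), we construct a covariance perturbation whose kink at zero is nearly invisible on the grid. It oscillates on the scale $h$, so we must reproduce it with much slower exponentials. The next lemma does this with a Blaschke product, as in the Müntz-Szász theorem. The Sobolev norm $H^3$ is taken on $(0,\infty)$.

**Lemma S3.** *Let $0<\mu\le1$, $n\ge4$ and $\mu_r=\mu(1+r/n)$ for $1\le r\le n$. For $\operatorname{Re}z\ge1/2$ and $|z|\le8$, there are coefficients $c_r(z)$, continuous in $z$, such that*
$$E_z(u)=e^{-zu}-\sum_rc_r(z)e^{-\mu_ru}$$
*satisfies $E_z'(0)=0$ and, with absolute constants,*
$$\sum_r|c_r(z)|\le C_0^n\mu^{-2},\qquad\|E_z\|_{H^3}\le C\mu^{-3}e^{-\mu n/100}.$$

**Proof.** Define $E_z$ by its Laplace transform
$$\widehat E_z(\zeta)=\frac1{\zeta+z}\prod_{i=1}^n\frac{\mu_i-z}{\mu_i+\zeta}\prod_{i=4}^n\frac{\mu_i-\zeta}{\mu_i+z}.$$
Partial fractions give the stated form, with
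$$c_r(z)=\prod_{i\ne r}\frac{\mu_i-z}{\mu_i-\mu_r}\prod_{i=4}^n\frac{\mu_i+\mu_r}{\mu_i+z}.$$
If $z$ equals some $\mu_r$, both expressions give $E_z=0$. The coefficient bound follows from $|\mu_i-z|\le10$, $|\mu_i+z|\ge1/2$, $\mu_i+\mu_r\le4\mu$ and
$$\prod_{i\ne r}|\mu_i-\mu_r|=(\mu/n)^{n-1}(r-1)!\,(n-r)!\ge\{\mu/(2e)\}^{n-1}.$$

Next,
$$\Big|\frac{\mu_i-z}{\mu_i+z}\Big|^2=1-\frac{4\mu_i\operatorname{Re}z}{|\mu_i+z|^2}\le1-\frac\mu{50}.$$
On the imaginary axis $|\mu_i-\zeta|=|\mu_i+\zeta|$, and therefore
$$|\widehat E_z(\zeta)|\le C\mu^{-3}e^{-\mu n/100}(1+|\zeta|)^{-4}.$$
The decay of this rational function gives $E_z(0)=E_z'(0)=E_z''(0)=0$. Plancherel's theorem gives the $H^3$ bound. ∎

**Proof of Theorem 5.4(ii).** Choose $\varepsilon>0$ so that $n=\lfloor\varepsilon\log N\rfloor$ satisfies $(2C_0)^n\le N^{1/8}$. Set
$$\mu=\min\{h(\log N)^\gamma,1\},\qquad M=\lfloor\min\{\mu n/200,\ 1/h\}\rfloor.$$
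Then $M\asymp\rho_N$. The hypothesis gives $h\ge(\log N)^{-\gamma-1}$ eventually, and $\mu n/\log\log N\to\infty$. For large $N$ we therefore have
$$\mu\ge h,\qquad h^{-2}\le N,\qquad2^Me^{-\mu n/100}\le e^{-\mu n/200}\le h^6. \tag{S7}$$

For a function $g$ on $[0,\infty)$, put $g_j=g(|j|h)$ and
$$\mathcal Q(g)=\sum_{j\in\mathbb Z}\big\{h^{-2}(g_{j+1}-2g_j+g_{j-1})^2+h^2g_j^2\big\}.$$
Summation by parts shows that $\sum_j(g_{j+1}-g_j)^2\le\mathcal Q(g)$. Write $\mathcal Q_*(g)=\mathcal Q(g)+\mathcal Q(g')+\mathcal Q(g'')$. The square root of $\mathcal Q_*$ is a seminorm.

*Step 1: a function with slope $-1$ at zero and small $\mathcal Q_*$.* Define
$$\eta(u)=\sum_{i=0}^{M-1}\Big(1-\frac iM\Big)\frac{u^ie^{-u}}{i!},\qquad\chi(u)=-\int_u^\infty(1-\cos2\pi x)\eta(x)\,dx,$$
$$f_1(t)=3e^{-t}-\tfrac32e^{-2t}+\tfrac13e^{-3t},\qquad f_2(t)=f_1(t)+h\chi(t/h).$$
Since $f_1'(t)=(1-e^{-t})^3-1$, we have $f_2'(0)=-1$ and $f_1''(0)=f_1'''(0)=0$.

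Both $\chi'$ and $\chi''$ vanish at the integers. Thus $f_2'$ and $f_2''$ agree on the grid with $f_1'$ and $f_1''$. The even extensions of the latter are $C^2$ and decay exponentially, together with their derivatives. Hence $\mathcal Q(f_2')+\mathcal Q(f_2'')\le Ch$.

To bound $\mathcal Q(f_2)$, note that $\eta(0)=1$ and $\eta'(u)=-M^{-1}\sum_{i<M}u^ie^{-u}/i!\in[-1/M,0]$. The nonnegative numbers $d_j=\chi(j+1)-\chi(j)$ therefore satisfy
$$1-1/M\le d_0\le1,\qquad0\le d_{j-1}-d_j\le1/M,\qquad\sum_{j\ge1}(d_{j-1}-d_j)^2\le1/M.$$
At $j=0$, the second difference of $f_2$, divided by $h$, equals
$$2\int_0^1f_1'(uh)\,du+2d_0=O(h+1/M).$$
At $j\ge1$ it equals $d_j-d_{j-1}+O(he^{-jh})$. Finally, $\int\eta\le M$ and $\int u\eta(u)\,du\le M^2$ imply $\sum_{j\ge0}\chi(j)^2\le8M^3$. Since $hM\le1$,
$$\mathcal Q_*(f_2)\le C(h+1/M+h^4M^3)\le C/M.$$

*Step 2: replacing the oscillation by slow exponentials.* Cauchy's formula gives
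$$\frac{u^ie^{-u}}{i!}=\frac{2^i}{2\pi}\int_0^{2\pi}e^{-\mathrm ii\varphi}\exp\{-(1-e^{\mathrm i\varphi}/2)u\}\,d\varphi.$$
Hence $\chi(u)=\int e^{-zu}\,\mathfrak m(dz)$ for a complex measure $\mathfrak m$ on $\{\operatorname{Re}z\ge1/2,\ |z|\le8\}$, with total variation at most $2^{M+2}$.

Let $E=\operatorname{Re}\int E_z\,\mathfrak m(dz)$ and $f(t)=f_2(t)-hE(t/h)$. Lemma S3 and (S7) give $\|E\|_{H^3}\le Ch^3$. Since $\sum_{j\ge0}g(j)^2\le C\|g\|_{H^1}^2$ for every $g\in H^1$,
$$\mathcal Q_*(f-f_2)\le Ch^{-4}\|E\|_{H^3}^2\le Ch^2.$$
We have obtained a real exponential sum $f(t)=\sum_r\alpha_re^{-\lambda_rt}$ with
$$f'(0)=-1,\qquad\mathcal Q_*(f)\le C/M,\qquad1\le\lambda_r\le2(\log N)^\gamma,\qquad\sum_r|\alpha_r|\le CN^{1/8}/h. \tag{S8}$$

*Step 3: the two systems.* Take $\beta=1$, and start from a base system with the two components $(\lambda,p)=(1,1/6)$ and $(2,1/6)$. Let $\delta=\varepsilon'\sqrt{M/N}$, with $\varepsilon'$ a small constant. System $+$ adds a component $(\lambda_r,\delta|\alpha_r|)$ for each $\alpha_r>0$. System $-$ does the same for each $\alpha_r<0$. All rates are real, so both systems are reversible.

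By (S8), the added weights sum to at most $N^{-1/3}$ for large $N$, while $\exp(\lambda_r^{1/\gamma}/8)\le N^{1/4}$. Thus $\varsigma_\pm\to1$. The base system alone gives $\mathbb EU_0^2\ge1/6$, so Lemma S2 applies to both systems. Moreover,
$$\varsigma_+-\varsigma_-=-2\delta f'(0)=2\delta.$$

*Step 4: comparing the observations.* Let $\Gamma_0$ and $\Gamma_\pm$ be the covariance matrices of $(Y_{t_k},U_{t_k}-Y_{t_k})_{k=0}^N$ in the base system and the two perturbed systems. Then $\Gamma_-\succeq\Gamma_0$. By (S6), block $(k,l)$ of $\Gamma_+-\Gamma_-$ is $\delta G_{k-l}$, where
$$G_j=\begin{pmatrix}f&f'\\f'&f''\end{pmatrix}(|j|h).$$

In the base system the observed pair is a nondegenerate Ornstein-Uhlenbeck process. Its autoregression matrix is $\Phi=I+hA_h$, with $A_h$ bounded. Let $\mathcal T$ be the invertible map that keeps $x_0$ and replaces $x_k$ by $(x_k-\Phi x_{k-1})/\sqrt h$ for $k\ge1$. Then
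$$\mathcal T\Gamma_-\mathcal T^\top\succeq\mathcal T\Gamma_0\mathcal T^\top\succeq cI.$$

For $k,l\ge1$ and $j=k-l$, block $(k,l)$ of $\delta^{-1}\mathcal T(\Gamma_+-\Gamma_-)\mathcal T^\top$ is
$$h^{-1}(2G_j-G_{j-1}-G_{j+1})+A_h(G_j-G_{j-1})+(G_j-G_{j+1})A_h^\top+hA_hG_jA_h^\top.$$
The remaining blocks are $G_0$, the matrices $(G_k-\Phi G_{k-1})/\sqrt h$, and their transposes. By (S7) and (S8), the Frobenius norm satisfies
$$\|\mathcal T(\Gamma_+-\Gamma_-)\mathcal T^\top\|^2\le C\delta^2(N+h^{-2})\mathcal Q_*(f)\le C\varepsilon'^2.$$

For small $\varepsilon'$, the eigenvalues $x_i$ of $\Gamma_-^{-1}\Gamma_+-I$ thus satisfy $\sum_ix_i^2\le1/4$. The Kullback-Leibler divergence between the two Gaussian laws is
$$\tfrac12\sum_i\{x_i-\log(1+x_i)\}\le\tfrac12\sum_ix_i^2\le1/8.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. The events $\{|T_N-\varsigma_\pm|<\delta\}$ are disjoint. Under at least one of the two systems, the error is therefore at least $\delta$ with probability at least $3/8$. Since $\delta\asymp\sqrt{\rho_N/N}$, the theorem follows. ∎
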